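# A Complexity Classification for the Linear Two-Level Program of Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear two-level program the leader acts on the follower through a coupling matrix. We determine how hard the optimistic problem is when this matrix has bounded rank and the row–column graph of the follower's own matrix lies in a given minor-closed class. The follower may attach a convex piecewise linear cost to each variable and each row, and the leader's linear constraints are unrestricted. Every such class has an index $j\in\{1,2,\dots,\infty\}$. If $j$ is finite, the value function of a follower of size $N$ has $2^{\Theta(\log^j N)}$ affine pieces in the worst case. The decision problem is then polynomial for $j=1$, and for $j\ge2$ it is complete for polynomial time with $O(\log^j n)$ nondeterministic bits. If $j=\infty$, the worst case is $2^{\Theta(N)}$ pieces and the problem is NP-complete. All values of $j$ occur, and forests have index 2.

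**Key words.** Linear two-level program, low rank, parametric linear programming, limited nondeterminism, graph minors, bridge-depth.

## 1. Introduction

A two-level program describes a leader who chooses $x$, knowing that a follower will then solve a problem that depends on $x$. We study

$$\textbf{(P)}\qquad \min\ c^Tx+d^Ty+e^T\eta\quad\text{s.t. }(x,y,\eta)\in D,$$

where $(y,\eta)$ solves

$$\mathbf R(x)\qquad \varphi(x)=\min\Big\{\sum_v\eta_v:\ \ \eta_\nu\ge f_\nu(y_\nu)\ \ \forall\nu,\quad \eta_i\ge h_i\big((Ax+By)_i\big)\ \ \forall i\Big\}.$$

Here $D$ is a polyhedron, $\nu$ runs over the columns of $B$, $i$ over its rows and $v$ over both. The terms $f_\nu,h_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ are proper convex polyhedral functions, so they can express bounds, equations, penalties and tariffs. All data are rational, and the leader selects among the follower's optimal solutions.

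The *size* $N$ of the follower is its total number of rows, columns and breakpoints. Its *graph* $G(B)$ joins row $i$ to column $\nu$ when $B_{i\nu}\ne0$. The *number of pieces* of a proper $\varphi$ is the least number of affine functions whose maximum equals $\varphi$ on its domain. The *decision problem* asks whether (P) has a feasible point of at most a given value.

Tuy, Migdalas and Värbrand [18] treated the linear two-level program as a reverse convex program and solved it in a space of dimension at most $\operatorname{rank}A+1$. They argued that this dimension is what mainly decides the difficulty.

Later work has qualified this view. The general problem is NP-complete [3, 10]. It is polynomial when the follower has a fixed number of variables [6] or constraints [11], and Buchheim and Duer [4] give the parameterized complexity of these cases. On the other hand, Sugishita and Carvalho [17] and Ketkov and Prokopyev [11] proved NP-completeness with a single leader variable. Sparsity alone does not help either: two variables per inequality already allow exponentially many pieces in a one-parameter linear program [8]. An intermediate behaviour, $N^{\Theta(\log N)}$ pieces, is known for parametric shortest paths [5, 9].

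Our aim is to find out for which followers a small rank helps, and by how much. We answer this for every minor-closed class of graphs $G(B)$. The answer involves the hierarchy of Kintala and Fischer [7, 12],

$$\mathrm P=\beta_1\subseteq\beta_2\subseteq\beta_3\subseteq\dots\subseteq\mathrm{NP},$$

where $\beta_j$ consists of the languages accepted in polynomial time with $O(\log^j n)$ nondeterministic bits on inputs of length $n$. For fixed rank, each class gives a problem that is polynomial, or complete for some $\beta_j$, or NP-complete, and every level is attained. The corresponding bounds on the number of pieces of $\varphi$ are unconditional.

Three earlier ideas are used. Bridge-depth comes from Bougeret, Jansen and Sau [2], as does the device of deleting a set that meets all longest sequences of subgraphs. Locating a parameter in one hyperplane arrangement per round of a parallel computation goes back to Megiddo [14] and Mulmuley [15]. Our lower bound adds a quantity to an occupied register and later removes it, in the manner of Ben-Or and Cleve [1].

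There are seven sections. Section 2 defines the index and states the theorem. Section 3 reduces (P) to a subproblem about a system of piecewise linear equations. Section 4 treats this subproblem on trees, and Section 5 gives the algorithm. Section 6 contains the lower bounds and Section 7 some examples.

## 2. General Properties

A *tree of bridges* in a graph is a subtree, possibly a single vertex, all of whose edges are bridges. The *bridge-depth* $\operatorname{bd}(G)$ is 0 for the empty graph and is the maximum over the components for a disconnected graph. For connected $G$ it is $1+\min_X\operatorname{bd}(G-X)$, where $X$ ranges over the trees of bridges. We use two facts from [2, Proposition 3.2 and Section 4].

**(F1)** Bridge-depth does not increase on taking minors. The nonempty forests are the graphs of bridge-depth 1.

**(F2)** For every $t$, each graph of sufficiently large bridge-depth contains a sequence of $t$ disjoint connected sets with at least two edges between consecutive sets.

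A *fan of height* 1, of any order, is a vertex. For $j\ge2$, a *string of height $j$ and order $t$* is a sequence of $t$ disjoint connected sets, consecutive ones adjacent, each containing a fan of height $j-1$ and order $t$. A *fan of height $j$ and order $t$* is such a string with one further vertex, the *hub*, adjacent to all $t$ sets.

We also need standard bipartite examples. Let $\Phi_1(t)$ be a single vertex, its hub. Let $\Psi_j(t)$ be a path $v_0,\dots,v_{2t}$ in which each vertex is the hub of its own copy of $\Phi_{j-1}(t)$. Let $\Phi_j(t)$ be $\Psi_j(t)$ with a new hub joined to $v_1,v_3,\dots,v_{2t-1}$. Then $\Psi_j(t)$ contains a string, and $\Phi_j(t)$ a fan, of height $j$ and order $t$.

**PROPOSITION 1.** *(i) A graph containing a fan of height $j$ and order at least 2 has bridge-depth at least $j$.*

*(ii) For all $j\ge2$ and $t$, a graph containing a string of height $j$ and sufficiently large order has $\Psi_j(t)$ as a minor.*

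*Proof.* (i) Let $j\ge2$. Keep only the sets, the hub and one edge for each required adjacency. These connecting edges lie on cycles, so a tree of bridges meets at most one of the sets. Its deletion leaves a fan of height $j-1$. Now use induction and (F1).

(ii) We first claim that a connected graph with three marked vertices, containing a fan of height $j$ and large order, has a $\Phi_j(t)$ minor in which the marked vertices are contracted into the hub. For $j=1$, contract everything.

For $j\ge2$, join each marked vertex to the fan by a shortest path. Contract into the hub these paths and the at most three sets in which they end. A long run of consecutive sets remains. In each of them apply the claim for $j-1$, marking its points of contact with the neighbouring sets and with the hub. Deleting superfluous edges proves the claim. The last step, applied to the sets of a string, proves (ii). □

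Let $\mathcal G$ be a minor-closed class. Its **index** is $\infty$ if its bipartite members have unbounded bridge-depth. Otherwise it is the largest $j\ge2$ such that its bipartite members contain strings of height $j$ and of every order, or 1 if there is no such $j$. The largest $j$ exists by Proposition 1(i).

**THEOREM 1.** *Let $\mathcal G$ be a minor-closed class containing a graph with an edge, let $j$ be its index, and fix $r\ge1$. Consider the instances of* (P) *with $G(B)\in\mathcal G$ and $\operatorname{rank}A\le r$.*

*(a) If $j<\infty$, the largest number of pieces of $\varphi$ for size at most $N$ is $2^{\Theta(\log^jN)}$, and* (P) *can be solved in time $2^{O(\log^jN)}$ times a polynomial in the input length. The decision problem is in* P *for $j=1$ and is $\beta_j$-complete for $j\ge2$.*

*(b) If $j=\infty$, the largest number of pieces is $2^{\Theta(N)}$ and the decision problem is* NP*-complete.*

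*(c) We have $j=1$ if and only if $\mathcal G$ omits some path. For $d\ge1$, the graphs of bridge-depth at most $d$ form a class of index $d+1$.*

Completeness refers to polynomial-time many-one reductions. Constants and degrees of polynomials may depend on $\mathcal G$ and $r$.

Part (c) follows at once. If $\mathcal G$ omits a path, it has no long strings, and it has bounded bridge-depth by (F2). Conversely, paths contain strings of height 2. Deleting the main path of $\Psi_{d+1}(t)$ shows by induction that its bridge-depth is at most $d$. So the class in (c) has index at least $d+1$, and Proposition 1(i) gives equality.

NOTE. It is not known whether the classes $\beta_j$ are distinct. If $\beta_2=\mathrm P$, then padding the input to length $n+2^k$ solves the $k$-clique problem in time $2^{O(k)}n^{O(1)}$. Hence, unless FPT = W[1], fixed rank makes (P) polynomial exactly when $\mathcal G$ omits a path.

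## 3. Preliminary Transformations

Let $\pi$ be the vector of row multipliers, and put

$$u=\binom y\pi,\qquad S=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix},\qquad q=\binom0{Ax}.$$

Let $\Gamma_v$ be the graph of $\partial f_v$ for a column and of $\partial h_v^*$ for a row. It is a *staircase*, that is, a maximal monotone curve made of finitely many horizontal and vertical segments. The optimality conditions of $\mathbf R(x)$ are

$$\omega=Su+q,\qquad (u_v,\omega_v)\in\Gamma_v\quad\text{for all }v.\tag{1}$$

A *pattern* $\alpha$ selects one closed segment of each $\Gamma_v$. On these segments (1) is a linear system in $(x,y,\pi)$. If it is solvable, take the part $\pi$ of a solution and form the dual objective

$$\ell_\alpha(x)=\pi^TAx-\sum_ih_i^*(\pi_i)-\sum_\nu f_\nu^*\big(-(B^T\pi)_\nu\big).$$

Then $\ell_\alpha\le\varphi$. Since the segments are parallel to the axes, the conditions on $(x,y)$ and on $\pi$ separate. Therefore $\ell_\alpha=\varphi$ on the whole set $Q_\alpha$ of those $x$ for which (1) is solvable on $\alpha$.

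To obtain unique solutions, choose $0<\lambda<1$ and replace $\Gamma_v$ by $\{(u+\lambda\omega,\ \omega+\lambda u):(u,\omega)\in\Gamma_v\}$. This is the graph of an increasing piecewise linear bijection $\gamma_v$ of $\mathbb R$, whose pieces correspond to the segments of $\Gamma_v$. The system becomes

$$\gamma_v(u_v)=(Su)_v+q_v.\tag{2}$$

For a vertex set $W$ and given values at its outside neighbours, the equations (2) for $v\in W$ have exactly one solution. Indeed, they are the optimality conditions of a strongly convex piecewise quadratic program, which can be solved in polynomial time [13].

The *pattern of $W$* records the piece of each $\gamma_v$, $v\in W$, that contains $u_v$, where pieces are closed on the left and open on the right. For any choice of pieces the equations are linear and nonsingular, because $S$ is skew-symmetric. So the outside values that produce a given pattern form a *region* defined by at most $2|W|$ weak or strict linear inequalities. We call their affine functions the *walls* of the pattern. From now on, "the patterns of $W$" are those with a nonempty region.

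**PROPOSITION 2.** *One can compute $\lambda$ in polynomial time so that, whenever $\mathbf R(x)$ has an optimal solution, $\varphi(x)=\ell_\alpha(x)$ for some pattern $\alpha$ that occurs in* (2) *for some value of the leader's variables.*

*Proof.* The point $x$ lies in some $Q_{\alpha'}$, and this polyhedron has a relative interior point $x^*$ of polynomial encoding length [16]. An affine minorant of $\varphi$ that is exact at $x^*$ is exact on $Q_{\alpha'}$. So it suffices to treat $x^*$.

Let $(u^*,\omega^*)$ be a solution of (1) at $x^*$ of polynomial length. The solution of (2) gives points $(u_v,\omega_v)\in\Gamma_v$, on the segments of its pattern $\alpha$, with $\omega+\lambda u=S(u+\lambda\omega)+q$. By skew-symmetry,

$$(\omega+\lambda u-\omega^*)^T(u+\lambda\omega-u^*)=0 .$$

Since $(\omega-\omega^*)^T(u-u^*)\ge0$, it follows that

$$|u|^2+|\omega|^2+\lambda u^T\omega\le u^Tu^*+\omega^T\omega^*.$$

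Hence $|(u,\omega)|\le2|(u^*,\omega^*)|$, and $|\omega-Su-q|_\infty\le\lambda2^{\mathrm{poly}}$.

The minimum of this residual over the segments of $\alpha$ is the value of a rational linear program that does not involve $\lambda$. It is therefore zero or at least $2^{-\mathrm{poly}}$ [16]. For a suitable $\lambda=2^{-\mathrm{poly}}$ it must be zero, and so $x^*\in Q_\alpha$. □

Write $Ax=\tilde A\theta$ with $\theta\in\mathbb R^r$. We regard the coordinates of $\theta$ as the values at $r$ additional vertices, at which no equation is imposed. Such values are called *parameters*.

A set of objects *has names of length $b$* if a polynomial-time procedure, given the data, maps the binary strings of length at most $b$ onto a superset of it. What remains is the following subproblem.

**(SP)** *Find short names for the patterns of* (2).

## 4. Finding the Patterns on a Tree

In this section the number $k$ of parameters is bounded, and the constants may depend on it. The $q_v$ are arbitrary rational constants. All name lengths are at least $\log N$, so a name can also specify a vertex, a piece or a wall. Every nonempty region meets a box $[-M,M]^k$ with $\log M$ polynomial in the input length, and we look for its points there.

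**PROPOSITION 3.** *Suppose a family of affine functions on $\mathbb R^k$ has names of length $b$. Then there are relatively open simplices, with names of length $O(b)$, such that each point of the box lies in one on which every function of the family has constant sign.*

*Proof.* Add the functions defining the box. The point lies in a relatively open bounded face of the resulting arrangement. By Carathéodory's theorem it lies in a relatively open simplex spanned by vertices of that face, and this simplex is contained in the face. Each of its at most $k+1$ vertices is determined by $k$ of the functions. □

**PROPOSITION 4.** *The patterns of $W$ have names of length $O(b)$ in each of the following cases:*

*(i) for some $v\in W$, the patterns of $W-v$, with $u_v$ as a further parameter, have names of length $b$;*

*(ii) the patterns of each component of $W$ have names of length $b$.*

*Proof.* In case (i), append $v$ and the piece containing $u_v$. In case (ii), apply Proposition 3 to the walls of all patterns of all components, and solve (2) at the barycentre of the simplex. □

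Now let $X$ be an induced tree. For $v\in X$ let $K_v$ be a set whose only outside neighbours are $v$ and parameter vertices. The sets $X$ and $K_v$ are pairwise disjoint. For $H\subseteq X$ put $\hat H=H\cup\bigcup_{v\in H}K_v$. The *ports* of $H$ are its neighbours in $X\setminus H$.

**PROPOSITION 5.** *Let $H$ have a bounded number of ports, and let all other outside values be fixed. Suppose that for each $v\in H$ the patterns of $K_v$, as $u_v$ varies, have names of length $b$. Then the patterns of $\hat H$, as the values at the ports vary, have names of length $O(b)$.*

*Proof.* Take the smallest subtree of $X$ containing the ports, and delete from $H$ the boundedly many vertices of degree at least 3 in that subtree. Each remaining component of $H$ has at most two ports. By Proposition 4 we may therefore assume that $H$ is connected with exactly two ports. If there are fewer, we attach new ones, which can only add patterns.

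Let $v_0,\dots,v_l$ be the path between the ports. The *branch* at an inner vertex $v_i$ consists of $v_i$ and everything in $\hat H$ that hangs from it off the path. Each port is a branch by itself. The value $u_{v_i}$ determines all values in its branch. We make two further observations.

*First, if $v\in H$ lies in the branch at $v_i$, then $u_v$ determines $u_{v_i}$.* Indeed, $u_v$ determines all values beyond $v$. Equation (2) at $v$ then gives the value at the next vertex towards the path, and we repeat.

*Second, for $i<i'$ the values $u_{v_i}$ and $u_{v_{i'}}$ determine all values, including those at the ports.* Indeed, they determine everything between them. The equation at $v_i$ then gives $u_{v_{i-1}}$, and we continue outwards in both directions.

Both computations take polynomial time. The numbers that arise are unique solutions of rational linear systems in the data, so their lengths stay polynomial.

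Call a number *critical* for $v\in H$ if it is a breakpoint of $\gamma_v$ or the zero of a nonconstant wall of a pattern of $K_v$. Call $\pm M$ critical for the ports. Critical numbers have names of length $O(b)$.

Intersect the region of a pattern of $\hat H$ with the box and take the closure. At a vertex of this polygon, two walls or box constraints with independent linear parts are tight. All walls coming from one branch are affine functions of the same $u_{v_i}$, so these two come from different branches. Thus two vertices in different branches take critical values. By the two observations, the vertex of the polygon has a name of length $O(b)$. Finally, the barycentre of at most three suitable vertices of the polygon lies in its relative interior, and hence in the region. □

Next we let parameters $\theta$ act everywhere on $\hat X$.

**PROPOSITION 6.** *Suppose the patterns of each $K_v$ have names of length $b_0$ as $(\theta,u_v)$ varies, and names of length $b_1$ when $\theta$ is given and only $u_v$ varies. Then the patterns of $\hat X$, as $\theta$ varies, have names of length $O(b_0+b_1\log N)$.*

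*Proof.* For any nonnegative vertex weights on $X$ there is a vertex $c$ such that the components of $X-c$ form two groups, each of at most $2/3$ of the total weight. This splits a set $H\subseteq X$ into sets $H_1,H_2$ and possibly $c$. The ports of $H_i$ are among $c$ and the ports of $H$ in the same group.

Start with $H=X$ and split repeatedly, putting unit weights alternately on $H$ and on its ports. The bound on the number of ports alternates between 3 and 4. After $O(\log N)$ layers all sets are empty.

Let $\Lambda_H(\theta)$ be the set of patterns of $\hat H$ obtained by varying the values at its ports. Let $\Lambda_v(\theta)$ be the set of patterns of $K_v$ obtained by varying $u_v$. For a given $\alpha$, Fourier–Motzkin elimination of at most four variables expresses $\alpha\in\Lambda_H(\theta)$, or $\alpha\in\Lambda_v(\theta)$, by $N^{O(1)}$ weak or strict linear inequalities in $\theta$. Call their affine functions the *tests* of $\alpha$.

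Let $\theta^*$ be a point of the box whose pattern is to be named. Apply Proposition 3 to the tests of all patterns of all $K_v$. With $O(b_0)$ bits this names a simplex containing $\theta^*$ on which every $\Lambda_v$ is constant. Let $\mathcal H$ consist of $O(1)$ affine functions whose signs describe this simplex, and let $\theta'$ be its barycentre.

We treat the layers from the deepest upwards, maintaining two properties:

1. The points $\theta'$ and $\theta^*$ give the same signs on $\mathcal H$.
2. These signs determine all $\Lambda_v$, and $\Lambda_H$ for every $H$ already treated.

Let $H$ be in the next layer. For any $\theta$ with these signs, a member of $\Lambda_H(\theta)$ combines a member of $\Lambda_{H_1}(\theta')$, a member of $\Lambda_{H_2}(\theta')$ and, if $c\in H$, a member of $\Lambda_c(\theta')$ and a piece of $\gamma_c$. Add to $\mathcal H$ the tests of all such combinations, for all $H$ in the layer. This extends property 2 to the layer.

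Given $\theta'$, the combinations have names of length $O(b_1)$ by Proposition 5. So, given the first simplex and the points named so far, every member of $\mathcal H$ has a name of length $O(b_1)$. Proposition 3 now names a new $\theta'$ with property 1, at a cost of $O(b_1)$ bits. Tests are computed from a pattern and the original data alone, so the encoding length of $\theta'$ has a polynomial bound that is independent of the layer.

At the top, $\Lambda_X(\theta')=\Lambda_X(\theta^*)$ consists of the required pattern. We obtain it by solving (2) at $\theta'$. □

## 5. Algorithm for Solving (P)

Proposition 6 multiplies $b_1$ by $\log N$, whereas Proposition 5 loses only a constant factor. The index counts how often the logarithmic loss has to be incurred.

**PROPOSITION 7.** *Fix $d\ge0$ and $j,k,t\ge1$. Let $\operatorname{bd}(W)\le d$, and let $Z$ be a set of at most $k$ parameter vertices containing all outside neighbours of $W$. If $W\cup Z$ contains no fan of height $j+1$ and order $t$, then the patterns of $W$ have names of length $O(\log^jN)$.*

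*Proof.* We use induction on $d$, for all $j,k,t$ at once. The case $d=0$ is trivial. By Proposition 4 we may assume that $W$ is connected.

Choose a tree of bridges $X$ of $W$ with $\operatorname{bd}(W-X)\le d-1$. By (F1) we may take $X$ maximal, so that any one of its vertices specifies it. Each component of $W-X$ has exactly one neighbour in $X$, since otherwise an edge of $X$ would lie on a cycle. Let $K_v$ be the union of the components adjacent to $v$. By induction, the patterns of $K_v$, with parameters at $Z\cup\{v\}$, have names of length $O(\log^jN)$.

Call $v\in X$ *exposed* if $K_v\cup\{v\}$ has a neighbour in $Z$. Call it *heavy* if $K_v\cup\{v\}$ contains a fan of height $j$ and order $t$. For a subtree $H$ of $X$, let $s(H)$ be the greatest length of a sequence of disjoint subtrees of $H$, consecutive ones adjacent, each containing an exposed vertex and a heavy vertex.

We have $s(X)<kt$. Otherwise one vertex of $Z$ is adjacent to $t$ of the corresponding sets $\hat H_i$. Merging consecutive sets then gives a fan of height $j+1$ and order $t$.

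Suppose $s=s(H)\ge1$. The unions of any two longest sequences intersect. If they did not, we could join them by a path and keep at least $(s+1)/2$ members of each, obtaining a longer sequence. Pairwise intersecting subtrees of a tree have a common vertex $c$. Every component $H'$ of $H-c$ then has $s(H')<s$.

Starting from $X$, delete such vertices recursively, to depth less than $kt$. By Proposition 4 it remains to treat the sets $K_c$, which we have done, and the sets $\hat H$ with $s(H)=0$. Such an $H$ has fewer than $kt$ ports, and there are two cases.

*$H$ has no exposed vertex.* Then only the ports act on $\hat H$, and Proposition 5 gives names of length $O(\log^jN)$.

*$H$ has no heavy vertex.* Then $j\ge2$, since for $j=1$ all vertices are heavy. Let $\theta$ consist of the values at $Z$ and at the ports. A given $\theta$ can be absorbed into the constants $q$. The induction hypothesis, for $j-1$ and the single parameter vertex $v$, then gives names of length $b_1=O(\log^{j-1}N)$ for the patterns of $K_v$. Proposition 6, applied to the tree $H$ with $b_0=O(\log^jN)$, gives the required bound.

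The tree $X$, the deleted vertices and the case that applies are recorded in the name. The procedure therefore never has to search for fans. □

Let $\mathcal G$ have finite index $j$. For some $d$ and $t$, every $G(B)\in\mathcal G$ has bridge-depth at most $d$ and no string of height $j+1$ and order $t$. After the $r$ parameter vertices are added, there is no fan of height $j+1$ and order $(r+1)t+r$, because $t$ consecutive sets of such a fan would avoid them. Thus Proposition 7 solves (SP) with names of length $b=O(\log^jN)$.

**ALGORITHM**

*Initialization.* Compute $\lambda$ and form (2).

*Iteration.* For each binary string of length at most $b$:

1. Decode it into a pattern $\alpha$ and compute $\ell_\alpha$. Discard the string if either step fails.
2. Minimize the leader's objective over $D$, subject to the constraints of $\mathbf R(x)$ and to $\sum_v\eta_v\le\ell_\alpha(x)$.

*Termination.* Return the best outcome of these linear programs.

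COMMENTS

(i) Since $\ell_\alpha\le\varphi$, every point feasible in Step 2 is feasible for (P). By Proposition 2, every feasible point of (P) is feasible in Step 2 for some string. So the algorithm is exact, and it also detects infeasibility and unboundedness.

(ii) By the same proposition, $\varphi$ has $2^{O(b)}$ pieces. Guessing the string places the decision problem in $\beta_j$. This proves the upper bounds in Theorem 1(a).

(iii) For any graph there are $2^{O(N)}$ choices of segments, and one of them can be guessed directly. This proves the upper bounds in Theorem 1(b).

## 6. Construction of the Hard Instances

A *gadget of height $j$* is a system (1) with $q=0$ on a subgraph of some $\Phi_j(t)$ that contains the hub $o$. Its *characteristic* $\Gamma$ is the set of pairs $(u_o,g)$ that occur in solutions when $q_o$ is changed to $g$.

Either side of a bipartite graph can serve as the columns in (1). If $o$ is taken as a column, then $\Gamma=\partial F$, where $F(x)$ is the least total cost when $u_o=x$. We require $F$ to be finite everywhere. Then $\Gamma$ is a staircase whose values have a computable bound of polynomial encoding length.

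Gadgets can be combined in three ways.

- If $\sigma\tau>0$, then $\tau\Gamma(\cdot/\sigma)$ is a characteristic on the same graph. It belongs to the function $\sigma\tau F(\cdot/\sigma)$.
- Characteristics of height $j$ can be added by identifying the hubs.
- In any system (1), a vertex with staircase $\Gamma$ can be replaced by the gadget, with the hub taking its place. This holds for rows as well as columns.

A *routine* is a sequence of instructions acting on a pair of numbers $(y,p)$:

$$\text{(V)}\ \ p\leftarrow p+\Gamma(y),\qquad\text{(H)}\ \ y\leftarrow y+\Gamma(p),\qquad\text{(S)}\ \ y\leftarrow y+ax.$$

Each instruction has its own constant $a$ or its own characteristic $\Gamma$ of height $j$. The last instruction may also be a *reset*, which is (V) with the staircase $\{0\}\times\mathbb R$. A *run* chooses a value of $\Gamma$ at each step. It is *closed* if it starts and ends with $p=0$. Its *moment* is the sum of $-ap$ over the instructions (S).

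**PROPOSITION 8.** *Suppose a routine has a closed run for some $x$. Then there is a gadget of height $j+1$ whose characteristic contains $(x,\mu)$ whenever a closed run at $x$ has moment $\mu$. Its size is linear in the total size of the instructions.*

*Proof.* Insert zero instructions so that the routine reads V, H, S, V, …, V. Take columns $y_0,\dots,y_n$ with the staircases of the instructions (V). Take rows $y_i-y_{i-1}-a_ix$, with multipliers $p_i$ and the staircases of the instructions (H). The hub is the column $x$, with zero cost. With $p_0=p_{n+1}=0$, system (1) reads

$$p_{i+1}-p_i\in\Gamma^V_i(y_i),\qquad y_i-y_{i-1}-a_ix\in\Gamma^H_i(p_i),\qquad g=-\sum_ia_ip_i.$$

Its solutions are exactly the closed runs with their moments. The program is feasible for every $x$, as we can choose $y_n=0,y_{n-1},\dots,y_0$ in turn. One closed run shows that its dual is feasible, so $F$ is finite. Finally, replace the staircases by their gadgets. □

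For $\sigma\tau>0$, the routine $R^{\sigma,\tau}$ is obtained from $R$ by replacing the three kinds of increments by $\tau\Gamma(y/\sigma)$, $\sigma\Gamma(p/\tau)$ and $\sigma ax$. Its runs are the images of the runs of $R$ under $(y,p)\mapsto(\sigma y,\tau p)$, and moments are multiplied by $\sigma\tau$.

We now build staircases with many steps that are centred on the diagonal. This symmetry lets the same gadget carry a number from $y$ to $p$ and back. Fix $m\ge1$. A *counter of height $j$* consists of the following.

**(C1)** A linear function $s$ that maps $\{0,1\}^{m^j}$ injectively into $[0,1]$.

**(C2)** A number $\delta\in(0,1]$ and a characteristic $\Gamma$ of height $j$ such that $\Gamma(x)=\{s(w)\}$ whenever $w$ is binary and $|x-s(w)|\le\delta$.

**(C3)** A number $\varepsilon\in(0,\delta/8]$, a list of characteristics $\Gamma_e$ of height $j$, and a polyhedron $\Pi$ with the following property. Call $g$ a *reading at $x$* if $g_e\in\Gamma_e([x-\varepsilon,x+\varepsilon])$ for all $e$. For every $x$ and every reading $g$ at $x$:

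- if $(x,g,w)\in\Pi$, then $w$ is binary;
- if $w$ is binary and $|x-s(w)|\le\varepsilon$, then $(x,g,w)\in\Pi$.

**PROPOSITION 9.** *For fixed $j$, a counter of height $j$ can be constructed in time $2^{O(m)}$.*

*Proof.* For $j=1$, let $s$ send the binary expansion $\operatorname{bin}(i)$ to $i2^{-m}$. Let $\Gamma$ be the staircase that rounds to the nearest such point. Put $\delta=2^{-m}/4$ and $\varepsilon=\delta/8$.

For $1\le i<2^m$ take two staircases stepping from 0 to 1, at the points $(i-\frac12\pm\frac14)2^{-m}$. At most one of their two readings can be fractional. Let $\Pi$ require that they have a common value $g_i$, that $1=g_0\ge g_1\ge\dots\ge g_{2^m}=0$, and that $w=\sum_i(g_i-g_{i+1})\operatorname{bin}(i)$. This is a counter.

Given a counter of height $j$, put

$$L=6/\delta,\qquad\kappa=1+12L^2,\qquad K=\kappa+4/\varepsilon .$$

For $w=(w_1,\dots,w_m)$, with blocks of length $m^j$, define

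$$s_l=s(w_l),\qquad s'(w)=\sum_{l=1}^mK^{-l}s_l,\qquad r_l=x-\sum_{i\le l}K^{-i}s_i,$$

$$\mu_0=0,\qquad\mu_l=\kappa\mu_{l-1}+2L^2s_l .$$

Say that $x$ *fits* binary blocks $w_1,\dots,w_l$ if $|K^ir_i|<\delta/2$ for $1\le i\le l$. Such $x$ form an open interval. For binary $w$ we have

$$|K^lr_l|\le\varepsilon/2+K^m|x-s'(w)|\qquad(1\le l\le m).\tag{3}$$

By (C2), distinct values of $s$ on binary vectors differ by more than $2\delta$. So a point fits at most one $w$, and by (3) the point $s'(w)$ fits $w$. This gives (C1) for $s'$.

*Two routines.* Let $R_0$ be the instruction $y\leftarrow y+x$, and define

$$\begin{aligned}
P_l:&\quad R_{l-1}^{L,3};\quad p\leftarrow p+\Gamma(K^ly/L);\quad R_{l-1}^{-L,-3},\\
R_l:&\quad R_{l-1};\quad P_l^{-1,-L};\quad y\leftarrow y-K^{-l}\Gamma(-p/L);\quad P_l^{1,L}.
\end{aligned}$$

We claim the following whenever $x$ fits $w_1,\dots,w_l$.

(A) If $|y|\le3K^{-l}$ and $|p|\le2$, then $P_l$ sends $(y,p)$ to $(y,p+s_l)$, with moment $Ls_l+6L\mu_{l-1}$.

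(B) If $|y|\le K^{-l}$ and $|p|\le1$, then $R_l$ sends $(y,p)$ to $(y+r_l,p)$, with moment $\mu_l-p$.

For $l=0$, (B) holds for all $(y,p)$. Assume (B) for $l-1$. Then $R_{l-1}^{\pm L,\pm3}$ adds $\pm Lr_{l-1}$ to $y$, with moment $3L\mu_{l-1}\mp Lp$, provided $|y|\le LK^{1-l}$ and $|p|\le3$.

In $P_l$ the argument of $\Gamma$ is therefore $s_l+K^lr_l+K^ly/L$, where $y$ is the initial value. This is within $\delta/2+3/L=\delta$ of $s_l$, so $s_l$ is added to $p$. At this point the first coordinate is at most $2LK^{-l}$ in absolute value and the second at most 3. Hence the last part restores $y$. The total moment is $6L\mu_{l-1}-Lp+L(p+s_l)$, which proves (A).

The successive states in $R_l$ are now

$$(y+r_{l-1},\,p),\quad(y+r_{l-1},\,p-Ls_l),\quad(y+r_l,\,p-Ls_l),\quad(y+r_l,\,p).$$

Indeed, the first coordinates are at most $3K^{-l}$ and the second at most $2L$ in absolute value, so (A) applies to both scaled copies. The argument of $\Gamma$ in the third part is $s_l-p/L$, which is within $\delta$ of $s_l$. The moment is

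$$\mu_{l-1}-p+2L(Ls_l+6L\mu_{l-1})=\mu_l-p .$$

This proves (B).

*Property* (C2). The run of $R_l$ from $(0,0)$ is closed. Proposition 8 gives a characteristic $\Gamma^{(l)}$ of height $j+1$ that equals $\mu_l$ on the interval of fitting $x$. From $2L^2s_l=\mu_l-\kappa\mu_{l-1}$ we get

$$2L^2s'(w)=\sum_{l=1}^{m-1}K^{-l-1}(K-\kappa)\mu_l+K^{-m}\mu_m .$$

All coefficients are positive. So the same combination of the $\Gamma^{(l)}$, divided by $2L^2$, is a characteristic of height $j+1$. By (3) it satisfies (C2) with $\delta'=\delta K^{-m}/4$.

*Property* (C3). Let $C\ge1$ bound the absolute values of all $\Gamma_e$. For each $l$ and $e$ take the routine

$$R_{l-1}^{1,C};\quad p\leftarrow p+\Gamma_e(K^ly);\quad R_{l-1}^{-1,-C};\quad\text{reset}.$$

Let $x$ fit $w_1,\dots,w_{l-1}$. For each $g\in\Gamma_e(K^lr_{l-1})$, statement (B) gives a closed run from $(0,0)$ with moment $g+2C\mu_{l-1}$. By maximal monotonicity, the resulting characteristic satisfies

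$$\Gamma_{l,e}(x)=2C\mu_{l-1}+\Gamma_e(K^lr_{l-1})\tag{4}$$

on the open interval of such $x$.

Put $\varepsilon'=\varepsilon K^{-m}/4$. The quantities $r_l$ and $\mu_l$ are linear in $(x,w)$, so we may define a polyhedron $\Pi'$ by

$$\big(K^lr_{l-1},\ (g_{l,e}-2C\mu_{l-1})_e,\ w_l\big)\in\Pi,\qquad|K^lr_l|\le\delta/4\qquad(1\le l\le m).\tag{5}$$

Let $g$ be a reading at $x$ for the new data. Suppose $w_1,\dots,w_{l-1}$ are binary and $|K^ir_i|\le\delta/4$ for $1\le i<l$. Then all points within $\varepsilon'$ of $x$ fit these blocks. By (4), the middle entry of the triple in (5) is a reading at $K^lr_{l-1}$ for the old data.

If (5) holds, it follows by induction on $l$ that $w$ is binary. Conversely, let $w$ be binary and $|x-s'(w)|\le\varepsilon'$. Then (3) gives $|K^lr_{l-1}-s_l|=|K^lr_l|\le\varepsilon$ for all $l$, and so (5) holds.

*Size.* The routine $R_l$ has fewer than $2\cdot5^l$ instructions, and each scale factor is a product of $O(m)$ of the numbers used above. The list in (C3) becomes $m$ times longer. For fixed $j$ the whole construction thus takes time $2^{O(m)}$. □

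*Lower bounds in Theorem 1(a).* For $j=1$, a single row with $\Omega(N)$ breakpoints suffices. Let $2\le j<\infty$. By Proposition 1(ii), $\mathcal G$ contains every $\Psi_j(t)$. So any number of gadgets of height $j$, with their hubs replaced by one leader variable $x$, form a follower with $G(B)\in\mathcal G$ and $\operatorname{rank}A\le1$.

The gadget in (C2) has size $2^{O(m)}$ and at least $2^{m^j}$ pieces. This gives $2^{\Omega(\log^jN)}$ pieces.

For a language in $\beta_j$ and an input of length $n$, the usual simulation gives a circuit of polynomial size with $m^j$ inputs, $m=O(\log n)$, that is satisfiable exactly when the input is accepted. Let the follower consist of two copies of each gadget in (C3), with arguments $x$ and $x+\varepsilon$. At the follower's optimum, the values $F_e(x)$ and $F_e(x+\varepsilon)$ are sums of coordinates of $\eta$. The quotients

$$g_e=\big(F_e(x+\varepsilon)-F_e(x)\big)/\varepsilon$$

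form a reading at $x$.

Give the leader further variables $w$ and the constraints $(x,g,w)\in\Pi$. The feasible values of $w$ are then exactly the binary vectors. Add a leader variable $z$ for each gate, with $z=1-a$ for a negation, and with $z\ge0$, $z\le a$, $z\le b$, $z\ge a+b-1$ for a conjunction. Require the output to be 1. The new variables do not enter $\mathbf R(x)$, and (P) is feasible exactly when the circuit is satisfiable. □

CASE WHERE $j=\infty$

By (F2), some bipartite member of $\mathcal G$ contains an arbitrarily long sequence $S_1,S_2,\dots$ of disjoint connected sets with two edges between consecutive sets. Take a cycle through these two edges in each $S_{2i-1}\cup S_{2i}$. Link consecutive cycles by shortest paths in $S_{2i}\cup S_{2i+1}$.

Each cycle has length at least 4 and is entered and left at different vertices. It therefore contracts to a 4-cycle on which these vertices are either opposite or adjacent. One of the two types occurs arbitrarily often, and unwanted cycles can be used to lengthen the links. So $\mathcal G$ contains all chains of 4-cycles of one type with links of length 3, and hence also those with links of length 2.

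Both types can express $z\ge|s|$. For the opposite type use the rows $z-s\ge0$ and $z+s\ge0$. For the adjacent type use a column $a\ge0$ and the rows $s+a\ge0$ and $z-s-2a=0$. Linking such blocks by rows $s_i=2z_{i-1}-1$, we obtain a follower of Klee–Minty type (compare [8, 17]):

$$\min\sum_{i=1}^n4^{-i}z_i\quad\text{s.t. }z_i\ge T(z_{i-1}),\qquad z_0=x,\quad T(z)=|2z-1| .$$

With slacks $\sigma_i=z_i-T(z_{i-1})$ we have $z_i-T^i(x)\ge\sigma_i-\sum_{l<i}2^{i-l}\sigma_l$. In the weighted sum of these inequalities every $\sigma_l$ has a positive coefficient. So $z_i=T^i(x)$ is the unique optimum.

A unique optimal solution is affine on every interval on which $\varphi$ is affine. Since $T^n$ has $2^n$ pieces on $[0,1]$, the function $\varphi$ has at least $2^n$ pieces, with $N=O(n)$.

For hardness, add a second chain $z'$ with argument $x+2^{-n-1}$, and let the leader require $0\le x\le1$ and $z_n=\frac12$. Then $x$ is the midpoint of one of the $2^n$ pieces of $T^n$. The number $2^{n+1-i}(z_i'-z_i)$ is the sign of the slope of $T^i$ on that piece, and these signs range over all of $\{\pm1\}^n$. The gate constraints above now encode satisfiability of any circuit with $n$ inputs. This completes the proof of Theorem 1. □

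NOTE. The upper bounds apply in particular to the inequality form used in [18]. The lower bounds use the general terms $f_\nu$ and $h_i$. The hardness proofs also use leader constraints that involve the follower's variables, as the model of [18] permits.

## 7. Illustrative Examples

We first trace $R_1$. Let $\Gamma$ step from 0 to 1 at $\frac12$, and take $\delta=\frac14$, so that $L=24$. Let $x=s/K$ with $s\in\{0,1\}$, and start from $(0,0)$.

| Instruction | $Ky$ | $p$ |
|---|---|---|
| $y\leftarrow y+x$ | $s$ | $0$ |
| $y\leftarrow y-24x$ | $-23s$ | $0$ |
| $p\leftarrow p-24\,\Gamma(-Ky/24)$ | $-23s$ | $-24s$ |
| $y\leftarrow y+24x$ | $s$ | $-24s$ |
| $y\leftarrow y-K^{-1}\Gamma(-p/24)$ | $0$ | $-24s$ |
| $y\leftarrow y+24x$ | $24s$ | $-24s$ |
| $p\leftarrow p+24\,\Gamma(Ky/24)$ | $24s$ | $0$ |
| $y\leftarrow y-24x$ | $0$ | $0$ |

The run is closed, and its moment is $1152s=2L^2s$. The digit $s$ has been removed from $y$ and appears in the slope of the follower's value function.

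Finally, we apply Theorem 1 to some familiar followers, with the rank of $A$ fixed.

*Block-angular followers.* If the blocks have bounded dimensions and there are boundedly many linking rows and columns, the graphs omit a path. The problem is polynomial.

*Forests.* These arise in a one-product inventory model over a scenario tree, with stocks as columns and production quantities as rows. The index is 2, already for paths. So the problem is $\beta_2$-complete, and $\varphi$ has $N^{\Theta(\log N)}$ pieces in the worst case.

*Forests with boundedly many further rows and columns.* These describe many products sharing a few resources. The bridge-depth is bounded, and a long string of height 3 would contain many disjoint cycles. Hence the index is still 2.

*Bridge-depth at most 2.* The problem is $\beta_3$-complete, with $2^{\Theta(\log^3N)}$ pieces in the worst case.

*Outerplanar graphs.* These include the chains of 4-cycles, so the problem is NP-complete.
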